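\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
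\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{An exact consensusability condition for linear interconnected multi-agent systems with static link gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known analytic conditions for consensus of physically coupled linear agents favor weak coupling and dense communication. For higher-order agents they also assume that the physical and communication Laplacians commute. These conditions concern protocols with one common gain. We show that the restrictions disappear when each direction of each communication link has its own constant gain. For identical agents on any undirected physical graph and any connected undirected communication graph, such gains achieve consensus if and only if every disagreement mode of the physical network is stabilizable. They assign every characteristic polynomial that a centralized static feedback can assign to the disagreement dynamics, and a spanning tree of links is enough. For heterogeneous, individually controllable subsystems with arbitrary linear coupling, we prove that static feedback of each subsystem's own state and its communication neighbors' states assigns all poles, except for finitely many values of the coupling strength. The proofs rest on a nilpotent gain matrix supported on a tree. The results establish existence: the gains depend on the whole model and may be large.
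\end{abstract}

\section{Introduction}

\subsection{Motivation and state of the art}

A multi-agent system is consensusable if some protocol in a given class brings its agents to agreement. For linear agents that interact only through communication, the classical results concern a gain shared by all agents. In continuous time, stabilizable agents and a connected graph suffice \cite{ma}. In discrete time there is a quantitative obstruction. For controllable single-input agents whose state matrix $A$ has no eigenvalue in the open unit disc, You and Xie \cite{you} show that a common gain exists exactly when $|\det A|<(\gamma_c+1)/(\gamma_c-1)$. Here $\gamma_c$ is the ratio of the largest to the smallest nonzero eigenvalue of the communication Laplacian.

Without physical coupling, individual gains remove this obstruction easily. If each agent follows its parent in a spanning tree, the error dynamics are block triangular and can be stabilized one agent at a time. Recent designs based on spanning trees can be found in \cite{chen}.

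Physical coupling, as found in power networks and microgrids, destroys the triangular structure. An agent may be strongly driven by another agent that is far away in the communication graph. Turan, Xu and Ferrari-Trecate \cite{turan1} ask how such coupling affects the consensusability of linear interconnected multi-agent systems (LIMASs). For single-input agents and a common gain, they give separate necessary and sufficient conditions. Beyond first-order agents, their sufficient condition needs commuting Laplacians, a coupling matrix proportional to $A$, and a spectral inequality. Their later paper \cite{turan2} adds a sufficient linear-programming test for general coupling matrices, still with commuting Laplacians. Both papers conclude that weak coupling and densely connected graphs are favorable. Removing the structural assumptions and treating several coupling layers are left open in \cite{turan1}.

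As observed in \cite{turan1}, the underlying difficulty is static feedback design under structural constraints. General results on this subject do not settle the question. The theory of fixed modes \cite{wangdavison,corfmat} characterizes decentralized stabilization by \emph{dynamic} controllers, whose order may grow with the network. Pole placement with prescribed controller orders is known for \emph{generic} plants under dimension inequalities \cite{wang,ravi}, and there are graphical sufficient conditions for plants with independent parameters \cite{sefik}. A LIMAS is sparse and has repeated blocks, so it is not generic in either sense. Sparse static gains can be sought by local optimization \cite{katewa}, while several general static stabilization problems are NP-hard \cite{blondel,barkai}.

\subsection{Objectives and contributions}

We consider all static linear protocols that use relative states of communication neighbors, and determine exactly which LIMASs they can bring to consensus. Throughout, the communication graph is undirected and connected.

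Theorem~\ref{thm:main} treats the model of \cite{turan1}, with any number of inputs. It shows that stabilizability of the disagreement modes, which even a centralized controller needs, is sufficient. It also describes all achievable closed-loop characteristic polynomials. No commutativity, proportionality, genericity or weak-coupling assumption is made. In particular, the controllability assumption of \cite{turan1} alone gives consensus in finite time.

Theorem~\ref{thm:general} treats multi-layer and matrix-weighted couplings, as well as heterogeneous subsystems that also measure their own states. If the isolated subsystems are controllable, all poles (all disagreement poles in the consensus case) can be assigned for all but finitely many coupling strengths.

Our protocols are memoryless and time invariant, and use the same links as those of \cite{turan1}. They form a larger class, since the gain may depend on the link and on its direction. We do not characterize consensusability with a common gain. Section~\ref{sec:examples} shows that our condition is no longer sufficient if the gains must be symmetric or if links are used in one direction only.

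The proof combines two known ideas. One is the nilpotent-Jacobian method for spectrally arbitrary matrix patterns \cite{drew,garnett}. The other is linearization of the pole placement map at a degenerate compensator \cite{wang,leventides}. We construct nilpotent gains on every tree, with kernel vectors that can avoid any given algebraic hypersurface. We then show that such a gain lets both methods act together, the first on the directly actuated states and the second on the zero dynamics.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} contains the results and their proofs, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

We write $\one$ for the all-ones vector, $\ee_i$ for the $i$th unit vector, $\otimes$ for the Kronecker product and $\adj$ for the adjugate. The space of real polynomials of degree less than $k$ is $\Pcal_k$. The \emph{uncontrollable polynomial} of a pair $(A,B)$ is the characteristic polynomial of the map induced by $A$ on the quotient by the reachable subspace. It equals $1$ for a controllable pair and divides $\det(zI-A-BK)$ for every $K$.

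We use the implicit function theorem in the following form. If $\Phi(\epsilon,p)$ is smooth, $\Phi(0,p_0)=0$, and $\partial_p\Phi(0,p_0)$ is onto, then $\Phi(\epsilon,p(\epsilon))=0$ for all small $\epsilon$ and some continuous $p(\cdot)$ with $p(0)=p_0$.

\subsection{Preliminaries on algebraic graph theory}

The Laplacian of an undirected graph with weights $a_{ij}=a_{ji}\ge0$ is defined by $(\Lcal w)_i=\sum_ja_{ij}(w_i-w_j)$. Let $\Tcal$ be a tree with $q$ edges, each given an arbitrary orientation. Its incidence matrix $D\in\RR^{q\times(q+1)}$ has the row $(\ee_i-\ee_j)^\top$ for the edge $e=(i,j)$. It has full row rank and kernel $\RR\one$. We write $i\in e$ if $i$ is an endpoint of $e$, and set
\[
\Scal(\Tcal)=\{\Gamma\in\RR^{(q+1)\times q}:\ \Gamma_{ie}=0\text{ whenever }i\notin e\}.
\]

\section{Problem Formulation}\label{sec:problem}

Following \cite{turan1}, a LIMAS consists of $N\ge2$ subsystems
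\begin{equation}\label{eq:limas}
x_i^+=Ax_i+A_p\sum_{j}a_{ij}(x_j-x_i)+Bu_i,\qquad x_i\in\RR^n,\quad u_i\in\RR^m.
\end{equation}
The real matrices $A,A_p,B$ are arbitrary. The weights $a_{ij}=a_{ji}\ge0$ define the physical graph, which need not be connected. Its Laplacian is $\Lcal_p$, and $\lambda_{p,2},\dots,\lambda_{p,N}$ are the eigenvalues of $\Lcal_p$ on $\one^\perp$. We call the pairs
\[
(A-\lambda_{p,k}A_p,\ B),\qquad k=2,\dots,N,
\]
the \emph{disagreement modes}. The agents communicate over a second graph $\Gcal_c$, in which agent $i$ has the neighbor set $\Ncal_i^c$.

\begin{assumption}\label{ass:connected}
The graph $\Gcal_c$ is undirected and connected.
\end{assumption}

We study the protocols
\begin{equation}\label{eq:protocol}
u_i=\sum_{j\in\Ncal_i^c}K_{ij}(x_i-x_j),
\end{equation}
with constant \emph{link gains} $K_{ij}\in\RR^{m\times n}$. The protocol of \cite{turan1} is the case $K_{ij}=b_{ij}K$ with given weights $b_{ij}=b_{ji}>0$. In both cases agent $j$ only needs to send $m$ numbers per step to agent $i$, namely $K_{ij}x_j$.

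\begin{problem}[Consensusability]\label{prob:consensus}
Decide whether there are link gains for which $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states.
\end{problem}

Fix a spanning tree $\Tcal$ of $\Gcal_c$, with incidence matrix $D$, and let $\xi=(D\otimes I_n)x$. This vector has one block $\xi_e=x_i-x_j$ for each tree edge $e=(i,j)$, and consensus means $\xi\to0$. Since $\Lcal_p\one=0$, we have $D\Lcal_p=\hat\Lcal D$ for a matrix $\hat\Lcal$ that is similar over $\RR$ to $\diag(\lambda_{p,2},\dots,\lambda_{p,N})$. Hence
\begin{equation}\label{eq:edge}
\xi^+=\sA\xi+\sB v,\qquad
\sA=I_{N-1}\otimes A-\hat\Lcal\otimes A_p,\quad
\sB=I_{N-1}\otimes B,\quad
v=(D\otimes I_m)u.
\end{equation}
Every protocol \eqref{eq:protocol} gives a feedback $v=\sK\xi$. We call $\det(zI-\sA-\sB\sK)$ its \emph{disagreement polynomial}. Consensus holds exactly when all its roots lie in the open unit disc, so Problem~\ref{prob:consensus} is contained in the next one.

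\begin{problem}[Pole assignment]\label{prob:poles}
Find all disagreement polynomials that link gains can produce.
\end{problem}

\begin{remark}
The block $\xi_e$ is available to the two endpoints of $e$ only. In contrast, $\hat\Lcal$ may be a full matrix with arbitrarily large entries. The feedback can therefore not cancel the coupling term by term.
\end{remark}

\section{Consensusability}\label{sec:main}

We first construct nilpotent gains on trees. We then use them to assign the poles of a general system under a gain pattern. Finally, we apply this result to \eqref{eq:limas} and to more general interconnections.

\subsection{Nilpotent gains on trees}

For first-order agents, the protocols supported on $\Tcal$ are the feedbacks $u=\Gamma\xi$ with $\Gamma\in\Scal(\Tcal)$. They act on $\xi$ through the matrix $D\Gamma$.

\begin{lemma}\label{lem:tree}
Let $\Tcal$ be a tree with $q\ge1$ edges and incidence matrix $D$, and let $P$ be a nonzero real polynomial in $q$ variables. There are $\Gamma_0\in\Scal(\Tcal)$ and $\phi,\psi\in\RR^q$ such that:
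\begin{enumerate}
\item[(a)] $(\Gamma_0)_{ie}\neq0$ whenever $i\in e$;
\item[(b)] $\Gamma_0\phi=\one$ and $P(\phi)\ne0$;
\item[(c)] $\det(sI-D\Gamma_0)=s^q$, and the derivative of $\Gamma\mapsto\det(sI-D\Gamma)$ at $\Gamma_0$ maps $\Scal(\Tcal)$ onto $\Pcal_q$;
\item[(d)] $\Gamma_0$ is injective, $\adj(-D\Gamma_0)=\phi\psi^\top$, and $D^\top\psi$ spans the left kernel of $\Gamma_0$ and has no zero entry.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that (a) and (b) imply (d). The equation $\mu^\top\Gamma_0=0$ says that $\mu_i(\Gamma_0)_{ie}+\mu_j(\Gamma_0)_{je}=0$ on each edge $e=(i,j)$. By (a), and since $\Tcal$ is a tree, its solutions form a line spanned by a vector with no zero entry. Thus (a) alone makes $\Gamma_0$ injective. By (b) and $\ker D=\RR\one$, the kernel of $D\Gamma_0$ is $\RR\phi$. So $D\Gamma_0$ has rank $q-1$, and $\adj(-D\Gamma_0)=\phi\psi^\top$ with $\psi\ne0$ and $\psi^\top D\Gamma_0=0$. Since $D^\top\psi\neq0$, (d) follows.

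We prove (a)--(c), for all $P$, by induction on $q$. The ordering and orientation of the edges do not matter: changing them conjugates $D\Gamma$ by a signed permutation and replaces $P$ by another nonzero polynomial. For $q=1$, take $D=[1\ \ {-1}]$, a number $\phi\ne0$ with $P(\phi)\ne0$, and $\Gamma_0=\phi^{-1}\one$. Then (c) follows from $\det(sI-D\Gamma)=s-\Gamma_{11}+\Gamma_{21}$.

Now let $\Tcal'$ be obtained from $\Tcal$ by attaching a leaf to the node $j$, and let $P'\neq0$ be a polynomial in $q+1$ variables. Let $k$ be the degree of $P'$ in its last variable, and let $P\neq0$ be the corresponding leading coefficient. Take $\Gamma_0,\phi,\psi$ for $\Tcal$ and $P$. The incidence matrix of $\Tcal'$ and the elements of $\Scal(\Tcal')$ are
\[
D'=\begin{bmatrix}D&0\\-\ee_j^\top&1\end{bmatrix},\qquad
\Gamma'=\begin{bmatrix}\Gamma&\gamma\ee_j\\0&\beta\end{bmatrix},
\qquad\text{so that}\qquad
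D'\Gamma'=\begin{bmatrix}D\Gamma&\gamma D\ee_j\\-\ee_j^\top\Gamma&\beta-\gamma\end{bmatrix}.
\]
A Schur complement gives
\begin{equation}\label{eq:leaf}
\det(sI-D'\Gamma')=(s-\beta)f_\Gamma(s)+\gamma\,g_\Gamma(s),
\end{equation}
where
\[
f_\Gamma(s)=\det(sI-D\Gamma),\qquad
g_\Gamma(s)=f_\Gamma(s)+\ee_j^\top\Gamma\adj(sI-D\Gamma)D\ee_j.
\]
By (b)--(d), we have $g_{\Gamma_0}(0)=(\ee_j^\top\Gamma_0\phi)(\psi^\top D\ee_j)=(D^\top\psi)_j\ne0$.

At $(\Gamma,\gamma,\beta)=(\Gamma_0,0,0)$, the polynomial \eqref{eq:leaf} equals $s^{q+1}$. Its derivative in $\Gamma$ has image $s\Pcal_q$. Its derivative in $\gamma$ is $g_{\Gamma_0}$, which has a nonzero constant term. The derivative in $(\Gamma,\gamma)$ is therefore onto $\Pcal_{q+1}$. The implicit function theorem yields $\Gamma(\beta)\to\Gamma_0$ and $\gamma(\beta)\to0$, as $\beta\to0$, for which \eqref{eq:leaf} equals $s^{q+1}$. Evaluating this identity at $s=\beta$ gives
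\[
\gamma(\beta)=\frac{\beta^{q+1}}{g_{\Gamma(\beta)}(\beta)}.
\]
Hence $\gamma(\beta)\ne0$ for small $\beta\ne0$, and $\gamma(\beta)/\beta\to0$. For such $\beta$, the matrix $\Gamma'$ satisfies (a). It also satisfies (c), because surjectivity of the derivative is an open condition.

It remains to prove (b). Since $\Gamma'$ is injective and $D'\Gamma'$ is singular, there is $\phi'$ with $\Gamma'\phi'=\one$. By the block form of $\Gamma'$,
\[
\phi'=\begin{bmatrix}\phi(\beta)\\1/\beta\end{bmatrix},\qquad
\Gamma(\beta)\phi(\beta)=\one-\frac{\gamma(\beta)}{\beta}\,\ee_j.
\]
As $\Gamma_0$ is injective, $\phi(\beta)\to\phi$. Therefore $\beta^kP'(\phi')\to P(\phi)\ne0$, and $P'(\phi')\neq0$ for small $\beta\ne0$.
\end{proof}

\begin{remark}
Put $F_0=D\Gamma_0$. Then $(\epsilon zI-F_0)^{-1}=\sum_{k<q}F_0^k/(\epsilon z)^{k+1}$. For small $\epsilon$, this sum is dominated by the term containing $F_0^{q-1}=\phi\psi^\top$. The large sparse gain $F_0/\epsilon$ thus behaves like a rank-one connection across the whole network, which collects signals through $\psi$ and distributes them through $\phi$. Its own eigenvalues nevertheless remain at zero.
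\end{remark}

\subsection{Pole assignment under a gain pattern}\label{sec:pattern}

In this subsection we consider any real system
\begin{equation}\label{eq:block}
\xi^+=\sA\xi+\sB v,\qquad \sB=\diag(B_1,\dots,B_d),
\end{equation}
where $B_k\in\RR^{n_k\times m_k}$ has full column rank $m_k\ge1$. Set $q=\sum_km_k$. Let $\chi_u$ be the uncontrollable polynomial of $(\sA,\sB)$, and let $q+r$ be the dimension of the reachable subspace.

A \emph{pattern} is a list of subspaces $\Ucal_1,\dots,\Ucal_d$ of $\RR^q$. A matrix with $q$ rows and $d$ block columns is \emph{admissible} if, for each $k$, all columns of its $k$th block lie in $\Ucal_k$. Admissibility is preserved by linear combinations and by right multiplication with block diagonal matrices. We denote by $\Fcal$ the space of admissible $q\times q$ matrices with block widths $m_1,\dots,m_d$.

\begin{definition}
A matrix $F_0\in\Fcal$ is a \emph{relay with direction $\phi$} if:
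\begin{enumerate}
\item[(R1)] $\det(sI-F_0)=s^q$, and the derivative of $F\mapsto\det(sI-F)$ at $F_0$ maps $\Fcal$ onto $\Pcal_q$;
\item[(R2)] $\adj(-F_0)=\phi\psi^\top$, where $\psi^\top\Ucal_k\neq\{0\}$ for every $k$.
\end{enumerate}
The pattern is \emph{rich} if, for every nonzero real polynomial $P$ in $q$ variables, it has a relay whose direction satisfies $P(\phi)\ne0$.
\end{definition}

We also need auxiliary outputs $y=C\xi$, where $C=\diag(C_1,\dots,C_d)$ and $C_k\in\RR^{m_k\times n_k}$. Define
\begin{equation}\label{eq:zero}
\zeta_C(z)=\frac{1}{\chi_u(z)}\det\begin{bmatrix}zI-\sA&-\sB\\C&0\end{bmatrix}
=\frac{\det(zI-\sA)}{\chi_u(z)}\,\det\big(C(zI-\sA)^{-1}\sB\big).
\end{equation}
By the Kalman decomposition, $\zeta_C$ is the determinant of the same bordered matrix formed for the controllable part of the system. It is thus a polynomial in $z$ and the entries of $C$, of degree at most one in each entry of $C$. By the second expression, its degree in $z$ is at most $r$, and the coefficient of $z^r$ is $\det(C\sB)$. We call $z_0\in\CC$ a \emph{fixed zero} if $\zeta_C(z_0)=0$ for all real block diagonal $C$.

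\begin{lemma}\label{lem:zeros}
\begin{enumerate}
\item[(i)] If $d=1$, there is no fixed zero.
\item[(ii)] If there is no fixed zero, then for all block diagonal $C$ outside a proper algebraic set, $C\sB$ is invertible and $\zeta_C$ has no repeated root.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(A_c,B_c,C_c)$ be the controllable part. Since $d=1$, the matrix $C_c$ is arbitrary. For $z_0\in\CC$, the matrix $[z_0I-A_c\ \ {-B_c}]$ has full row rank, so its kernel has dimension $q$. As $B_c$ is injective, this kernel projects injectively onto the state component. Choose a complex $C_c$ that is injective on the projection. The bordered matrix is then nonsingular. So $\zeta_C(z_0)$ is a nonzero polynomial in $C$, and it cannot vanish for all real $C$.

(ii) The polynomial $\det(C\sB)$ is nonzero, as the choice $C_k=B_k^\top$ shows. We may assume $r\ge2$. Suppose that the discriminant of $\zeta_C$ with respect to $z$ vanishes for all $C$. Then $\zeta_C$ has a repeated factor over the field of rational functions of $C$. By Gauss's lemma, $h^2$ divides $\zeta_C$ in $\RR[C,z]$ for some $h$ of positive degree in $z$. Since $\zeta_C$ has degree at most one in each entry of $C$, the factor $h$ does not depend on $C$. Any root of $h$ is then a fixed zero, a contradiction.
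\end{proof}

The next result is the central step.

\begin{proposition}\label{prop:core}
Suppose that the pattern is rich, and that for some block diagonal $C$ the matrix $C\sB$ is invertible and $\zeta_C$ has no repeated root. Then, for every real monic polynomial $\pi$ of degree $q+r$, there is a real admissible $\sK$, with block widths $n_1,\dots,n_d$, such that
\[
\det(zI-\sA-\sB\sK)=\chi_u(z)\,\pi(z).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: coordinates.} Replacing $C_k$ by $(C_kB_k)^{-1}C_k$ multiplies $\zeta_C$ by a nonzero constant, so we assume $C\sB=I$. Let $E=\diag(E_1,\dots,E_d)$, where the rows of $E_k$ form a basis of the left kernel of $B_k$. Then $y=C\xi$ and $\eta=E\xi$ are coordinates, in which
\[
y^+=A_{11}y+A_{12}\eta+v,\qquad \eta^+=A_{21}y+A_{22}\eta.
\]
The reachable subspace is $\RR^q\times\mathcal R$, where $\mathcal R$ is the reachable subspace of $(A_{22},A_{21})$. Let the $r$ columns of $V$ form a basis of $\mathcal R$, and define $Z$ and $R$ by $A_{22}V=VZ$ and $A_{21}=VR$. The pair $(Z,R)$ is controllable. The bordered determinant in \eqref{eq:zero} equals $\det(zI-A_{22})=\chi_u(z)\det(zI-Z)$. Hence $\zeta_C(z)=\det(zI-Z)$, and $Z$ has distinct eigenvalues. If $r=0$, all blocks and conditions involving $Z$ below are absent.

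\emph{Step 2: choice of the relay.} Let the rows $\ell_1,\dots,\ell_r$ be left eigenvectors of $Z$, one for each eigenvalue. Controllability gives $\ell_kR\ne0$, so $P(\phi)=\prod_k|\ell_kR\phi|^2$ is a nonzero real polynomial on $\RR^q$. Take a relay $F_0$ with $P(\phi)\ne0$. By the eigenvector test, the single-input pair $(Z,R\phi)$ is controllable. Consequently,
\begin{equation}\label{eq:basis}
\text{the entries of }\adj(zI-Z)R\phi\text{ form a basis of }\Pcal_r.
\end{equation}

\emph{Step 3: rescaling the equations.} We apply the feedback
\begin{equation}\label{eq:feedback}
v=\epsilon^{-1}(Fy+G\eta),\qquad\text{that is,}\qquad \sK=\epsilon^{-1}(FC+GE).
\end{equation}
Here $\epsilon\neq0$, $F\in\Fcal$, and $G$ is admissible with block widths $n_k-m_k$. Thus $\sK$ is admissible. The closed-loop characteristic polynomial is $\chi_u\chi$, where $\chi$ belongs to the restriction to the reachable subspace. Introduce a second variable $s$ and write
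\[
H(s,z)=\det\begin{bmatrix}sI-\epsilon A_{11}-F&-\epsilon A_{12}V-GV\\-R&zI-Z\end{bmatrix}
=\sum_{j=0}^{q}\sum_{k=0}^{r}h_{jk}(\epsilon,F,G)\,s^jz^k.
\]
The $h_{jk}$ are polynomials, and $\epsilon^q\chi(z)=H(\epsilon z,z)$. For $0\le l<q+r$, put $\omega_l=\max(l-r,0)$ and
\[
c_l(\epsilon,F,G)=\sum_{j+k=l}h_{jk}(\epsilon,F,G)\,\epsilon^{\,j-\omega_l}.
\]
Every term has $j\ge\omega_l$, because $k\le r$. So $c_l$ is a polynomial and is defined at $\epsilon=0$. The coefficient of $z^l$ in $\chi$ is $\epsilon^{\omega_l-q}c_l$. Write $\pi(z)=z^{q+r}+\sum_{l<q+r}\pi_lz^l$. For $\epsilon\ne0$, the identity $\chi=\pi$ is then equivalent to
\begin{equation}\label{eq:system}
c_l(\epsilon,F,G)-\epsilon^{\,q-\omega_l}\pi_l=0,\qquad l=0,\dots,q+r-1.
\end{equation}
All exponents $q-\omega_l$ are at least one.

\emph{Step 4: the equations at $\epsilon=0$.} At $\epsilon=0$, the terms containing $\pi$ vanish, and
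\[
c_l=h_{0l}\quad(0\le l<r),\qquad c_{r+j}=h_{jr}\quad(0\le j<q).
\]
Taking the coefficient of $z^r$ in $H$, and separately setting $s=0$, we obtain
\begin{align}
\sum_jh_{jr}(0,F,G)\,s^j&=\det(sI-F),\label{eq:fast}\\
\sum_kh_{0k}(0,F,G)\,z^k&=\det(zI-Z)\,\det\big(-F-GV(zI-Z)^{-1}R\big).\label{eq:slow}
\end{align}
At $(F,G)=(F_0,0)$, these polynomials are $s^q$ and $0$. Hence $(\epsilon,F,G)=(0,F_0,0)$ solves \eqref{eq:system}.

Consider the derivative of \eqref{eq:system} in $(F,G)$ at this point. By \eqref{eq:fast}, the last $q$ equations do not depend on $G$, and by (R1) their derivative in $F$ is onto. By Jacobi's formula and (R2), the derivative of \eqref{eq:slow} in the direction $G$ is
\begin{equation}\label{eq:derivative}
-\tr\big(\adj(-F_0)\,GV\adj(zI-Z)R\big)=-\psi^\top GV\adj(zI-Z)R\phi.
\end{equation}
The columns of $G$ vary independently in the spaces $\Ucal_k$, none of which is orthogonal to $\psi$. Thus $\psi^\top G$ is an arbitrary row vector. So is $\psi^\top GV$, since $V$ is injective. By \eqref{eq:basis}, the polynomial \eqref{eq:derivative} ranges over all of $\Pcal_r$. In other words, the derivative of the first $r$ equations in $G$ is onto.

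The full derivative is block triangular with surjective diagonal blocks, so it is onto. By the implicit function theorem, \eqref{eq:system} has real solutions $(F(\epsilon),G(\epsilon))$ for all small $\epsilon$, which tend to $(F_0,0)$. For any small $\epsilon\ne0$, formula \eqref{eq:feedback} gives the required gain.
\end{proof}

\subsection{Identical subsystems with Laplacian coupling}

We return to \eqref{eq:edge}, whose blocks are indexed by the edges of $\Tcal$. The \emph{edge pattern} is
\[
\Ucal_e=\im(D\ee_i\otimes I_m)+\im(D\ee_j\otimes I_m),\qquad e=(i,j).
\]
An admissible gain has the form $\sK=(D\otimes I_m)\hat K$, where the block $\hat K_{ie}$ vanishes unless $i\in e$. It is realized by $u=\hat K\xi$, which is a protocol \eqref{eq:protocol} supported on $\Tcal$.

\begin{lemma}\label{lem:edge}
The edge pattern is rich for every tree with at least one edge and every $m\ge1$.
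\end{lemma}

\begin{proof}
Take $m$ copies of $\Tcal$ and merge their copies of node $1$. The result is a tree $\hat\Tcal$ with $q=m(N-1)$ edges $(e,k)$, where $k=1,\dots,m$. Its incidence matrix $\hat D$ has the column $D\ee_1\otimes\one$ for the merged node, and the column $D\ee_i\otimes\ee_k$ for the $k$th copy of a node $i\ne1$. The columns belonging to the two endpoints of $(e,k)$ thus lie in $\Ucal_e$. It follows that $\hat D\Gamma\in\Fcal$ for all $\Gamma\in\Scal(\hat\Tcal)$.

Given $P$, apply Lemma~\ref{lem:tree} to $\hat\Tcal$ and set $F_0=\hat D\Gamma_0$. Part (c) gives (R1). By part (d), $\psi$ is orthogonal to no column of $\hat D$, which gives (R2). Part (b) gives $P(\phi)\ne0$.
\end{proof}

We can now solve Problems~\ref{prob:consensus} and~\ref{prob:poles}.

\begin{theorem}\label{thm:main}
Consider the LIMAS \eqref{eq:limas} under Assumption~\ref{ass:connected}, and let $\chi_u$ be the product of the uncontrollable polynomials of its $N-1$ disagreement modes. A real monic polynomial of degree $n(N-1)$ is the disagreement polynomial of a protocol \eqref{eq:protocol} if and only if it is divisible by $\chi_u$. The gains can be taken to vanish outside any prescribed spanning tree of $\Gcal_c$. In particular, the following are equivalent:
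\begin{enumerate}
\item[(i)] some protocol \eqref{eq:protocol} achieves consensus;
\item[(ii)] from every initial state, some input sequence achieves consensus;
\item[(iii)] the pairs $(A-\lambda_{p,k}A_p,B)$, $k=2,\dots,N$, are stabilizable.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T$ be a real matrix that diagonalizes $\hat\Lcal$. Changing the state in \eqref{eq:edge} by $T\otimes I_n$ and the input by $T\otimes I_m$ turns $(\sA,\sB)$ into the direct sum of the disagreement modes. Hence $\chi_u$ is the uncontrollable polynomial of $(\sA,\sB)$, and it divides every disagreement polynomial.

For the converse, the case $B=0$ is trivial. Otherwise we discard redundant inputs, so that $B$ has full column rank. We claim that \eqref{eq:edge} has no fixed zero. Fix $z_0\in\CC$ and consider the outputs $C=I_{N-1}\otimes C_0$. The change of coordinates above, applied also to the output, gives
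\[
\zeta_C(z_0)=\prod_{k=2}^N\zeta^{(k)}_{C_0}(z_0),
\]
where $\zeta^{(k)}_{C_0}$ is the polynomial \eqref{eq:zero} of the $k$th mode with output matrix $C_0$. By Lemma~\ref{lem:zeros}(i), each factor is a nonzero polynomial in $C_0$. The product is therefore nonzero for some real $C_0$, which proves the claim.

By Lemma~\ref{lem:zeros}(ii), there is a block diagonal $C$, in general with different blocks, such that $C\sB$ is invertible and $\zeta_C$ has no repeated root. By Lemma~\ref{lem:edge}, the edge pattern of the prescribed tree is rich. Proposition~\ref{prop:core} now yields every real monic multiple of $\chi_u$ of degree $n(N-1)$.

Condition (iii) says that all roots of $\chi_u$ lie in the open unit disc. Assigning $\chi_u$ times a power of $z$ then gives (i), and (i) implies (ii). If (iii) fails, there is a complex row $w\ne0$ with $w\sA=\mu w$, $w\sB=0$ and $|\mu|\ge1$. Then $w\xi(t)=\mu^tw\xi(0)$ for every input, so (ii) fails.
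\end{proof}

\begin{corollary}\label{cor:finite}
Let Assumption~\ref{ass:connected} hold. Suppose either that all disagreement modes are controllable, or that $(A,B)$ is controllable and $A_p=\alpha A$ for some $\alpha\in\RR$. Then some protocol \eqref{eq:protocol} gives $x_1(t)=\dots=x_N(t)$ for all $t\ge n(N-1)$ and all initial states.
\end{corollary}

\begin{proof}
In the first case $\chi_u=1$. In the second, each mode $((1-\alpha\lambda_{p,k})A,B)$ either is controllable or has a zero state matrix, so $\chi_u$ is a power of $z$. In both cases Theorem~\ref{thm:main} allows us to assign $z^{n(N-1)}$.
\end{proof}

\begin{remark}
For link gains, the physical graph affects consensusability only through condition (iii), and the choice of connected communication graph has no effect. Adding links, memory, time variation or nonlinearity cannot make any further LIMAS consensusable. Since the pole assignment statement is algebraic, the theorem also holds in continuous time, with the corresponding notion of stabilizability.
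\end{remark}

\begin{remark}
The proof gives no useful bound on the gains or on the robustness margin. The design needs the whole model, and the protocol need not preserve the evolution of the average state. Some loss of performance is unavoidable. Let $i$ and $j$ be at distance $\Delta$ in the union of the two graphs. Start the agents at distance less than $\Delta/2$ from $i$ in a state $w$, and all others at zero. For every protocol \eqref{eq:protocol}, influence travels one edge per step, so $x_i(t)-x_j(t)=A^tw$ for $t<\Delta/2$. If $A$ has spectral radius greater than one, transients that are exponentially large in $\Delta$ must occur.
\end{remark}

\subsection{General couplings and heterogeneous subsystems}

In the construction of the gains, the Kronecker structure of \eqref{eq:limas} served only to exclude fixed zeros. We now drop it and consider two models, each with a coupling strength $\sigma\in\RR$ and arbitrary real matrices $A_{ij}$. The first is
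\begin{equation}\label{eq:multilayer}
x_i^+=Ax_i+\sigma\sum_jA_{ij}(x_j-x_i)+Bu_i,
\end{equation}
with the protocol \eqref{eq:protocol}. It includes directed physical graphs and any number of physical layers with noncommuting Laplacians. The second is
\begin{equation}\label{eq:hetero}
x_i^+=A_ix_i+\sigma\sum_jA_{ij}x_j+B_iu_i,\qquad
u_i=K_{ii}x_i+\sum_{j\in\Ncal_i^c}K_{ij}x_j,
\end{equation}
where the $N\ge2$ subsystems may have different positive state and input dimensions.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:connected} hold. Suppose that $(A,B)$ in \eqref{eq:multilayer}, respectively every $(A_i,B_i)$ in \eqref{eq:hetero}, is controllable. Then, for all $\sigma$ outside a finite set, real static gains can assign any real monic polynomial of the appropriate degree as
\begin{enumerate}
\item[(a)] the disagreement polynomial of \eqref{eq:multilayer}, respectively
\item[(b)] the closed-loop characteristic polynomial of \eqref{eq:hetero}.
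\end{enumerate}
No value of $\sigma$ is excluded if the coupling is matched, that is, if $\im A_{ij}\subseteq\im B$, respectively $\im A_{ij}\subseteq\im B_i$, for all $i,j$.
\end{theorem}

\begin{proof}
Discard redundant inputs. In case (a), the coupling vanishes at consensus, so it is a linear function of $\xi=(D\otimes I_n)x$. We use these coordinates and the edge pattern, which is rich. In case (b), we take $\xi=x$ and $v=u$. The space $\Ucal_j$ consists of the vectors supported on the inputs of agent $j$ and of its communication neighbors.

We show that this second pattern is also rich. Join two of the $q$ scalar inputs if they belong to the same agent or to neighboring agents. The resulting graph is connected. Apply Lemma~\ref{lem:tree} to one of its spanning trees, which has $q-1\ge1$ edges, and let $D$ now denote the incidence matrix of that tree. The matrices $\Gamma D$ belong to $\Fcal$, and $\det(sI-\Gamma D)=s\det(sI-D\Gamma)$. Thus $F_0=\Gamma_0D$ is nilpotent, and the image of the derivative in (R1) contains $s\Pcal_{q-1}$.

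By part (d) of the lemma, $F_0$ has rank $q-1$, and $\adj(-F_0)=\one\mu^\top$ for a vector $\mu$ with no zero entry. This gives (R2). The derivative of $\det(sI-F)$ in the direction $\ee_1\ee_1^\top\in\Fcal$ has constant term $-\mu_1\ne0$, which completes (R1). Finally, conjugation by an invertible diagonal matrix $S$ preserves $\Fcal$ and characteristic polynomials. So $SF_0S^{-1}$ is a relay with direction $S\one$ and with $\psi=S^{-1}\mu$. Every vector with no zero entry is therefore a direction, and the pattern is rich.

In both cases we have a system \eqref{eq:block} with $\sA=\sA_0+\sigma\sA_1$, where $(\sA_0,\sB)$ is a direct sum of controllable pairs. At $\sigma=0$, the polynomial $\zeta_C$ is a product over the blocks, so there is no fixed zero by Lemma~\ref{lem:zeros}(i). Fix $C$ as in Lemma~\ref{lem:zeros}(ii).

As $\sigma$ varies, the bordered determinant in \eqref{eq:zero} keeps its degree and its leading coefficient $\det(C\sB)$. Its discriminant is thus a polynomial in $\sigma$, and it is nonzero at $\sigma=0$. The same holds for a suitable maximal minor of the controllability matrix. Outside the finitely many roots of these two polynomials, $\chi_u=1$ and Proposition~\ref{prop:core} applies.

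For matched coupling, $\sA_1=\sB W$ for some $W$. Such a term changes neither controllability nor the bordered determinant, so Proposition~\ref{prop:core} applies for every $\sigma$.
\end{proof}

\begin{remark}
Exceptional values can occur, because coupling can destroy controllability. The proof also gives a test for a given $\sigma$: controllability and the absence of fixed zeros suffice for arbitrary pole assignment.
\end{remark}

\section{Examples}\label{sec:examples}

The following examples can be checked by hand.

\paragraph{The network of \cite{turan1}.} The example in \cite{turan1} has
\[
A=\begin{bmatrix}1&2\\0&1.5\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad A_p=0.3A,
\]
and its physical graph is a cycle on four nodes with weights $0.1$. The communication graph drawn in that paper is a star, but the simulation uses a complete graph to make the Laplacians commute. Since $(A,B)$ is controllable, Corollary~\ref{cor:finite} gives link gains on the star that achieve consensus in six steps. Such gains exist for every choice of physical weights.

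\paragraph{Symmetric gains are not enough.} Take four first-order agents with $A=3$ and $A_p=B=1$. Let $\Gcal_c$ be the path $1$--$2$--$3$--$4$, and let the only physical edge have weight $a_{14}=3$. Choose
\[
K_{12}=K_{43}=1,\qquad K_{21}=K_{34}=-4,\qquad K_{23}=K_{32}=\tfrac32.
\]
Then $x^+=Mx$, with
\[
M=\begin{bmatrix}1&-1&0&3\\4&\frac12&-\frac32&0\\0&-\frac32&\frac12&4\\3&0&-1&1\end{bmatrix},\qquad
M^2=\one\begin{bmatrix}6&-\frac32&-\frac32&6\end{bmatrix}.
\]
The agents agree after two steps.

Suppose instead that $K_{ij}=K_{ji}$ on every link. The closed-loop matrix $M$ is then symmetric, with $M\one=3\cdot\one$ and $M_{14}=3$. Consensus would require $\|M-\frac34\one\one^\top\|_2<1$. This is impossible, since that matrix has an entry equal to $9/4$. In particular, the protocol of \cite{turan1} fails here for every gain and every choice of weights on the path.

\paragraph{One-way links are not enough.} Take three agents with $A=A_p=B=1$, the communication path $1$--$2$--$3$, and the single physical weight $a_{13}=2$. In the coordinates $(x_1-x_2,\ x_2-x_3)$, the closed-loop matrix is
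\[
\begin{bmatrix}-1+K_{12}+K_{21}&-2-K_{23}\\-2-K_{21}&-1+K_{23}+K_{32}\end{bmatrix}.
\]
There are four ways to use each link in one direction only.
\begin{itemize}
\item If $K_{21}=K_{23}=0$, the matrix is symmetric with an entry $-2$, so its spectral radius is at least $2$.
\item If $K_{12}=K_{32}=0$, both column sums equal $-3$, so $-3$ is an eigenvalue.
\item If $K_{12}=K_{23}=0$, let $\tau$ be the trace and put $t=K_{21}-1$. The determinant is $t(\tau-t)-2(t+3)\le(\tau-2)^2/4-6$, which is less than $-2$ whenever $|\tau|<2$.
\item The case $K_{21}=K_{32}=0$ is the mirror image of the previous one.
\end{itemize}
None of these choices gives consensus. Hence a directed spanning tree, which suffices for uncoupled agents, does not suffice under physical coupling.

\section{Conclusion and Future Perspectives}\label{sec:conclusion}

On a connected undirected communication graph, a LIMAS is consensusable by static link gains exactly when its disagreement modes are stabilizable. The gains on a spanning tree assign the same disagreement polynomials as a centralized static feedback. The limits on coupling strength and graph density found for a common gain thus come from the restriction on the gains, and not from locality or lack of memory. The same construction assigns the poles of general interconnections of controllable subsystems, apart from finitely many coupling strengths.

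Three questions remain open. The first is how small the gains, and how large the robustness margin, can be made on a given pair of graphs. The second is which directed communication graphs admit the conclusion of Theorem~\ref{thm:main}. The third is whether the absence of fixed modes, in the sense of \cite{wangdavison}, already suffices for static pole assignment in \eqref{eq:hetero} at the exceptional coupling strengths.

\end{document}
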